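# A four-thirds law for the stationary points of $\ell_1^2-\eta\ell_2^2$ regularization of quadratic inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error estimates for $\ell_1^2-\eta\ell_2^2$ regularization concern global minimizers, whereas the half variation algorithm finds stationary points. We ask how much data makes every nonzero stationary point a solution, and how the answer depends on $\eta$. For an $s$-sparse vector in $\mathbb R^n$, Gaussian quadratic measurements and the fidelity exponent $q=1$, we show that the number of measurements needed is of order
$$\Big(\frac{s^2}{(1-\eta)^4}+\frac{s^2}{1-\eta}+(1-\eta)^2\Big)\log n .$$
The lower bound holds in the strongly underdetermined regime, for every choice of the regularization parameter. For $0\le\eta<1$ and $\log s=o(\log n)$ there is a sharp threshold at $2s^2\log n/(1-\eta)^4$. The best value of $\eta$ is negative, and it gives the order $s^{4/3}\log n$. If the ratio of the $\ell_1$- and $\ell_2$-norms of the solution is known within a factor of two, the order drops to $s\log(en/s)$. Both orders lie below the $s^2$ barrier for the convex relaxation of the same penalty. With noisy data, all nonzero stationary points converge at the rate $\mathcal O(\delta)$.

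**Keywords.** Sparsity regularization, quadratic inverse problem, $\ell_1^2-\eta\ell_2^2$ regularization, stationary point, sharp threshold, half variation algorithm

## 1 Introduction

The penalty
$$\mathcal R_\eta(x)=\|x\|_1^2-\eta\|x\|_2^2$$
was introduced by Li and Ding [13] as a replacement for $\|x\|_1-\eta\|x\|_2$ whose concave part is differentiable. In [14] they applied it to nonlinear equations with $0<\eta\le1$. They obtained convergence rates for global minimizers when $\eta<1$, and showed that the limit points of their half variation algorithm are stationary. This leaves open whether the computed point is close to the solution.

For quadratic operators, squaring the norms has a bearing on this question. Consider
$$F(x)=y,\qquad F(x)=B(x,x),\tag{1.1}$$
where $B:\mathbb R^n\times\mathbb R^n\to Y$ is symmetric and bilinear, and $Y$ is a real Hilbert space with norm $\|\cdot\|$. The exact solution $x^\dagger\neq0$ has at most $s$ nonzero entries, and $\|y^\delta-y\|\le\delta$. With the unsquared penalty and $\eta<1$, the origin is always a strict local minimizer, since the penalty grows linearly and the fidelity term changes quadratically. The squared penalty has the same homogeneity as $F$, so this obstacle disappears.

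We therefore study the functional of [14] with $q=1$,
$$\mathcal J(x)=\|F(x)-y^\delta\|+\alpha\mathcal R_\eta(x),\qquad \alpha>0,\tag{1.2}$$
and allow every $\eta\le1$. Our question is when $0$ and $\pm x^\dagger$ are its only stationary points for exact data. We answer it for the Gaussian model
$$B(u,v)=m^{-1/2}\big(u^{\mathsf T}G_jv\big)_{j=1}^m\in\mathbb R^m.\tag{1.3}$$
Here the $G_j$ are independent *standard symmetric Gaussian matrices*. Their entries on and above the diagonal are independent and centered, with variance $1$ on the diagonal and $1/2$ off it.

### 1.1 Related works

For linear operators, recovery by global minimizers of $\mathcal R_\eta$ is studied in [13, 27]. The unsquared penalty for nonlinear operators is treated in [8].

With $X=xx^{\mathsf T}$ one has $\mathcal R_\eta(x)=\sum_{i,j}|X_{ij}|-\eta\operatorname{tr}X$. Thus $\mathcal R_\eta$ is convex in the lifted variable, a property that underlies the regularization theory in [3]. For $\eta\le0$ this lifted penalty is the one used by Li and Voroninski [15] in sparse phase retrieval. Their convex program succeeds with $\mathcal O(s^2\log n)$ measurements. Programs of this type need order $\min\{s^2,n\}$ measurements, up to logarithms, whatever the weight of the trace [15, 19].

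The guarantees for non-convex methods with a computable initialization also require order $s^2$ measurements in the worst case. See [5] for phase retrieval and [6, 7] for Gaussian quadratic systems. The order $s\log(en/s)$ is known for local convergence [21], and for global minimizers of programs that are not known to be tractable [17, 26]. The recent results [10, 25] describe a particular local minimizer or a neighborhood of the solution. The absence of spurious local minimizers in the whole space is proved in [11, 18, 22] for problems without sparsity, where $m$ is at least of order $n$.

We know of no earlier description of all stationary points of a sparse quadratic recovery problem with $m\ll s^2$ and $m\ll n$, and of no sharp threshold for (1.2).

Several of our tools are borrowed. Testing stationarity with $x-x^\dagger$ is standard [11, 16]. The use of $q=1$ to make $\alpha$ independent of the noise comes from the square-root lasso [4], and the rescaling in Section 5 from the scaled lasso [23]. Lemma 3.2 is a weak form of a result in [1, Chapter 20].

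### 1.2 Contribution and organization

Put
$$M(\eta,s)=\frac{s^2}{(1-\eta)^4}+\frac{s^2}{1-\eta}+(1-\eta)^2,\qquad M(1,s)=\infty .\tag{1.4}$$
For the model (1.3) we prove the following.

1. If $m\ge CM(\eta,s)\log n$, then for a suitable $\alpha$ the only stationary points are $0$ and $\pm x^\dagger$, with high probability. If $m\le cM(\eta,s)\log n$ and $s,m\le n^{1/5}$, then no $\alpha$ achieves this for every $s$-sparse solution (Theorem 4.1). Since $\min_\eta M(\eta,s)\asymp s^{4/3}$, the best member of the family needs order $s^{4/3}\log n$ measurements.
2. For fixed $0\le\eta<1$ and $\log s=o(\log n)$, the transition occurs at $m=(2+o(1))s^2\log n/(1-\eta)^4$ (Theorem 4.3).
3. If $\|x^\dagger\|_1/\|x^\dagger\|_2$ is known within a factor of two, then $Cs\log(en/s)$ measurements suffice, uniformly in $x^\dagger$ and in the noise (Theorem 4.4).

These results do not give a polynomial-time method for $m\ll s^2$. They show that the half variation algorithm succeeds once a descent direction at the origin has been found.

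Section 2 proves a deterministic error estimate for all nonzero stationary points. Section 3 constructs false minimizers. Section 4 combines the two, and Section 5 treats the algorithm.

## 2 Stationary points of the regularization problem

Replacing $(x,x^\dagger,y^\delta)$ by $(ax,ax^\dagger,a^2y^\delta)$ multiplies $\mathcal J$ by $a^2$. We therefore assume throughout that $\|x^\dagger\|_2=1$. We fix a set $S$ of $s$ indices containing the support of $x^\dagger$. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** Let $r=F(x)-y^\delta$. The point $x$ is *stationary* if there are $\omega\in\partial\|\cdot\|(r)$ and $\xi\in\partial\|\cdot\|_1(x)$ such that, with $g=\|x\|_1\xi-\eta x$,
$$\langle\omega,B(x,v)\rangle+\alpha\langle g,v\rangle=0\qquad\text{for all }v\in\mathbb R^n.\tag{2.1}$$

This is the condition $0\in\partial\mathcal J(x)$, and every local minimizer satisfies it. Note that $\|\omega\|\le1$, $r=\|r\|\omega$ and $\langle g,x\rangle=\mathcal R_\eta(x)$.

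**Definition 2.2.** Let $\delta=0$. The functional $\mathcal J$ is *benign* if its stationary points are exactly $0$ and $\pm x^\dagger$, and $0$ is not a local minimizer. A *false minimizer* is a local minimizer other than $\pm x^\dagger$.

### 2.1 Assumptions and a priori bounds

We use the notation
$$\mu=1-\eta,\quad \theta=\min\{\mu,1\},\quad \nu=\max\{-\eta,0\},\quad \kappa=\|x^\dagger\|_1^2\in[1,s],$$
and the norms $[u]_l=\max\{\|u\|_2,\,l^{-1/2}\|u\|_1\}$. From $\|u\|_2\le\|u\|_1$ we obtain
$$\mathcal R_\eta(u)\ge\theta\|u\|_1^2+\nu\|u\|_2^2,\qquad \mathcal R_\eta(u)\ge\mu[u]_l^2\quad\text{for } l\ge\max\{1,\mu\}.\tag{2.2}$$
The deviation of $B$ from the symmetric tensor product is measured by
$$E(u,v,u',v')=\langle B(u,v),B(u',v')\rangle-\tfrac12\big(\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle v,u'\rangle\big).$$

**Assumption 2.3.** Let $0<\beta<1$, $0<\gamma\le1/8$ and $c_0=10^{-5}$.

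(1) One of the following holds:

- (a) $0\le\eta<1$ and $\alpha s\le\beta\mu$;
- (b) $\eta<0$, $\beta=1/2$ and $\alpha(\sqrt{\kappa s}+\nu)\le c_0$.

(2) We have $\delta\le\gamma$. There is a number $k$ with $\alpha\theta k\ge1$ and $\theta\sqrt k\ge\sqrt s+\nu/\sqrt\kappa$ such that, writing $[\cdot]=[\cdot]_k$,
$$|E(u,v,u',v')|\le\gamma[u][v][u'][v']\qquad\text{for all }u,v,u',v'.\tag{2.3}$$

(3) For all $u,v$,
$$\big|\langle y^\delta,B(u,v)\rangle-\langle u,x^\dagger\rangle\langle v,x^\dagger\rangle\big|\le\gamma\alpha\sqrt{\mathcal R_\eta(u)\mathcal R_\eta(v)}.\tag{2.4}$$

Parts (1) and (2) are in force in Lemmas 2.4–2.7. With $\sigma=\kappa/\theta+\nu$, they imply
$$\alpha\mathcal R_\eta(x^\dagger)\le\alpha\sigma\le\beta,\quad [x^\dagger]=1,\quad \big|\|y^\delta\|-1\big|\le2\gamma,\quad \|B(u,v)\|\le\sqrt{1+\gamma}\,[u][v].\tag{2.5}$$

In these lemmas $x\ne0$ is a stationary point. Since $\mathcal J$ is even, we may assume $p:=\langle x,x^\dagger\rangle\ge0$. We write $t=\|x\|_2^2$, $d=x-x^\dagger$ and $\lambda=\alpha\|r\|$. Multiplying (2.1) by $\|r\|$ gives
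$$\langle r,B(x,v)\rangle+\lambda\langle g,v\rangle=0 .\tag{2.6}$$
If $v_{S^c}$ is a nonnegative multiple of $x_{S^c}$, then
$$\langle g,v\rangle\ge\|x\|_1\big(\theta\|v_{S^c}\|_1-\|v_S\|_1\big)-\nu\|x\|_2\|v\|_2 .\tag{2.7}$$
For $\eta\ge0$ this follows from $|g_i|\le\|x\|_1$ and $g_ix_i\ge\mu\|x\|_1|x_i|$. For $\eta<0$ it follows from the definition of $g$ and the Cauchy–Schwarz inequality.

**Lemma 2.4.** *We have $[x]^2\le\sqrt2\,t$, $\|F(x)\|\le2t$ and $t\le2$.*

**Proof.** Taking $v=x$ in (2.1) gives $\alpha\mathcal R_\eta(x)=-\langle\omega,F(x)\rangle$. Hence $\|x\|_1^2/k\le\alpha\mathcal R_\eta(x)\le\|F(x)\|$. By (2.3), $[x]^4\le t^2+\gamma[x]^4$, so $[x]^4\le2t^2$. Consequently $\big|\|F(x)\|^2-t^2\big|\le2\gamma t^2$, which gives the second bound.

By (2.6), $\langle r,F(x)\rangle\le0$, so $\|F(x)\|\le\|y^\delta\|\le1+2\gamma$. Therefore $t\le(1+2\gamma)/\sqrt{1-2\gamma}\le2$. ∎

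### 2.2 Stationary points near the origin

**Lemma 2.5.** *There is $t_0(\beta)\in(0,1/100]$, with $t_0(1/2)=1/100$, such that the following holds when $\gamma$ is sufficiently small in terms of $\beta$. If (2.4) holds for the pairs $(x,x)$ and $(x,x^\dagger)$, then $t>t_0(\beta)$.*

**Proof.** Let $t\le1/100$. By (2.5) and Lemma 2.4, $\big|\|r\|-1\big|\le2t+2\gamma$. Taking $v=x$ in (2.6) and using (2.4), we obtain
$$\|F(x)\|^2+(1-2t-3\gamma)\,\alpha\mathcal R_\eta(x)\le p^2 .\tag{2.8}$$
In particular $\|F(x)\|\le p$. Taking $v=x^\dagger$ in (2.6) gives
$$\langle y^\delta,B(x,x^\dagger)\rangle=\langle F(x),B(x,x^\dagger)\rangle+\lambda\langle g,x^\dagger\rangle .$$
The first term on the right is at most $2p\sqrt t$, by (2.5) and Lemma 2.4. By (2.2) and the Cauchy–Schwarz inequality,
$$\langle g,x^\dagger\rangle\le\sqrt\kappa\|x\|_1+\nu\|x\|_2\le\sqrt{\sigma\mathcal R_\eta(x)} .$$
Using (2.4) on the left, we find
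$$(1-2\sqrt t)\,p\le(1+2t+3\gamma)\,\alpha\sqrt{\sigma\mathcal R_\eta(x)} .$$
We square this inequality and insert (2.8). Since $\alpha\sigma\le\beta$ and $\mathcal R_\eta(x)>0$,
$$(1-2\sqrt t)^2(1-2t-3\gamma)\le\beta(1+2t+3\gamma)^2 .$$
This is false for small $t$ and $\gamma$. For $\beta=1/2$ it is false for all $t\le1/100$ when $\gamma$ is small. ∎

### 2.3 Convergence rate $\mathcal O(\delta)$

We first show that the error is either approximately sparse or of the size of the noise.

**Lemma 2.6.** *If $[d]>6\|d\|_2$, then $\|d\|_2\le\delta/(\alpha\theta\sqrt{k\kappa})$.*

**Proof.** We have $2B(x,d)=r+(y^\delta-y)+F(d)$. Thus (2.1) and (2.3) give
$$2\alpha\langle g,d\rangle\le\delta+\|F(d)\|\le\delta+\|d\|_2^2+\sqrt\gamma\,[d]^2\le\delta+\tfrac23[d]^2 .\tag{2.9}$$
The hypothesis means that $\|d\|_1=\sqrt k[d]>6\sqrt k\|d\|_2$. Hence $\|d_S\|_1\le\sqrt s\|d\|_2\le\|d\|_1/6$, and
$$\|x\|_1\ge\sqrt\kappa-\|d_S\|_1+\|d_{S^c}\|_1\ge\sqrt\kappa+\tfrac23\|d\|_1 .$$
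In particular $\|x\|_2\le2\le2\|x\|_1/\sqrt\kappa$. Now (2.7) yields
$$\langle g,d\rangle\ge\|x\|_1\big(\tfrac56\theta\|d\|_1-2\theta\sqrt k\|d\|_2\big)\ge\tfrac12\theta\|x\|_1\|d\|_1 .$$
Since $\alpha\theta k\ge1$, it follows that
$$2\alpha\langle g,d\rangle\ge\alpha\theta\sqrt{k\kappa}\,[d]+\tfrac23[d]^2 .$$
Comparison with (2.9) proves the lemma. ∎

**Lemma 2.7.** *Let $0<t_0\le1/100$, with $t_0=1/100$ in case (b). Let $\gamma$ be sufficiently small in terms of $\beta$ and $t_0$. If $t\ge t_0$ and $[d]\le6\|d\|_2$, then $\|d\|_2\le\sqrt2\,\delta/\gamma$.*

**Proof.** Put
$$\Delta=xx^{\mathsf T}-x^\dagger x^{\dagger\mathsf T},\quad \rho=\|\Delta\|_F,\quad h=\Delta x=tx-px^\dagger,\quad w=x+x^\dagger .$$
With $a=p^2/t\in[0,1]$, direct calculation gives
$$\rho^2=(1+t^2)(1-a)+a(1-t)^2,\qquad \|h\|_2^2=t\big(t^2(1-a)+a(1-t)^2\big),$$
$$-\langle h,x\rangle=t(a-t),\qquad \|h\|_2^4-\rho^2\langle h,x\rangle^2=t^3(1-a)^2(2a-t).$$
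The last expression is nonnegative whenever $-\langle h,x\rangle\ge0$. Since $t_0\le t\le2$, we conclude that
$$\|h\|_2^2\ge\tfrac15t_0^3\rho^2,\qquad \|h\|_2^2\ge-\rho\langle h,x\rangle .\tag{2.10}$$
Moreover $\rho^2=\frac12(\|d\|_2^2\|w\|_2^2+\langle d,w\rangle^2)$ and $\|w\|_2\ge1$, so $\|d\|_2\le\sqrt2\rho$.

Suppose the assertion fails. Then $\rho>0$ and $\delta\le\gamma\rho$. We have $[x],[w]\le3$. Since $h=td+\langle d,x\rangle x^\dagger$, we also have $[d],[h]\le C\rho$. Now $r=B(d,w)+(y-y^\delta)$, so (2.3) and (2.5) imply
$$\|r\|\le(1+C\gamma)\rho,\qquad |\langle r,B(x,v)\rangle-\langle h,v\rangle|\le C\gamma\rho\,[v]\quad\text{for all }v.$$
Take $v=h$ and $v=x$ in (2.6), and use (2.10). With $\gamma'=C\gamma/t_0^3$ we obtain
$$(1-\gamma')\|h\|_2^2\le-\lambda\langle g,h\rangle,\qquad \lambda\rho\,\mathcal R_\eta(x)\le(1+\gamma')\|h\|_2^2,\qquad\lambda\le(1+\gamma')\alpha\rho .\tag{2.11}$$

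In case (a), (2.7) gives $-\langle g,h\rangle\le\sqrt s\|x\|_1\|h\|_2$. Hence, by (2.11),
$$(1-\gamma')^2\|h\|_2^2\le\lambda^2s\|x\|_1^2\le(1+\gamma')\frac{\alpha s}{\mu}\,\lambda\rho\,\mathcal R_\eta(x)\le\beta(1+\gamma')^2\|h\|_2^2 .$$
Since $h\neq0$ and $\beta<1$, this is impossible for small $\gamma$.

In case (b), we use the two bounds
$$\langle\xi,h\rangle\ge-\sqrt s\|h\|_2,\qquad \langle\xi,h\rangle\ge t\|x\|_1-p\sqrt\kappa .$$
If $\langle\xi,h\rangle<0$, the second bound gives $\|x\|_1\le\sqrt{\kappa/t_0}$. So, whatever the sign of $\langle\xi,h\rangle$,
$$-\langle g,h\rangle\le t_0^{-1/2}(\sqrt{\kappa s}+\nu)\|h\|_2 .$$
By (2.10) and (2.11), $1-\gamma'\le(1+\gamma')\sqrt5\,c_0t_0^{-2}<(1+\gamma')/4$. This is again impossible for small $\gamma$. ∎

**Theorem 2.8. (Convergence rate of stationary points)** *For every $\beta\in(0,1)$ there is $\gamma=\gamma(\beta)>0$ with the following property. Under Assumption 2.3, the origin is not a local minimizer, and every stationary point $x\neq0$ satisfies*
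$$\min_\pm\|x\pm x^\dagger\|_2\le\Big(\frac{\sqrt2}{\gamma}+\frac1{\alpha\theta\sqrt{k\kappa}}\Big)\delta .\tag{2.12}$$
*In particular, $\mathcal J$ is benign if $\delta=0$.*

**Proof.** Lemmas 2.5–2.7 give (2.12). By (2.5), for small $\gamma$,
$$\mathcal J(x^\dagger)\le\gamma+\beta<1-2\gamma\le\mathcal J(0).$$
The function $t\mapsto\mathcal J(\sqrt t\,x^\dagger)$ is convex, so $0$ is not a local minimizer. By (2.2), $\mathcal J$ has a global minimizer. It is a nonzero stationary point, and therefore equals $\pm x^\dagger$ when $\delta=0$. ∎

Note that (2.4) entered only through Lemma 2.5.

## 3 Existence of false minimizers

From now on $B$ is given by (1.3), $n\ge2$, and
$$\epsilon=\sqrt{2\log n/m}.$$

### 3.1 Concentration estimates

We use Bernstein's inequality, Gaussian concentration and the usual bounds for nets; see [24].

**Lemma 3.1.** *Let $l\ge1$ be an integer, $l'=\min\{l,n\}$, $D_l=l'\log(en/l')$ and $m\ge D_l$. Let $z$ be a fixed unit vector. Each of the following inequalities holds for all its arguments with probability at least $1-2/n$:*
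$$|E(u,v,u',v')|\le C\sqrt{D_l/m}\;[u]_l[v]_l[u']_l[v']_l,\tag{3.1}$$
$$|E(z,z,u,v)|\le C\sqrt{D_l/m}\;[u]_l[v]_l .\tag{3.2}$$

**Proof.** For fixed unit vectors, $E$ is an average of $m$ independent centered products of two Gaussian variables of variance at most one. Hence $\mathbb P(|E|>a)\le2\exp(-cm\min\{a,a^2\})$.

Choose a $1/8$-net of the unit sphere in each coordinate subspace of dimension $l'$. These nets contain at most $e^{CD_l}$ quadruples in total. A union bound and multilinearity prove both inequalities for $l'$-sparse unit vectors, with failure probability at most $2e^{-D_l}\le2/n$.

Finally, $\{u:[u]_l\le1\}$ is contained in twice the convex hull of the $l'$-sparse unit vectors [20, Lemma 3.1]. ∎

For the rest of this section $\delta=0$, all parameters may depend on $n$, and
$$n\to\infty,\qquad s\to\infty,\qquad s,m\le n^{1/5}.\tag{3.3}$$
The vector $x^\dagger$ is deterministic, and $\zeta\in(0,1/4]$ is fixed. We write *w.h.p.* for "with probability tending to one". Standard Gaussian estimates show that w.h.p.
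$$\max_j\|G_j\|_{\rm op}\le3\sqrt n,\qquad \max_{i,j}\|B(e_i,e_j)\|\le3\sqrt{\log n},\qquad \|y\|\le1+\epsilon/13 .\tag{3.4}$$
Almost surely $F(e_i)\ne0$ for all $i$. Then $\|F(u)\|+\alpha\mathcal R_\eta(u)>0$ for $u\ne0$, so $\mathcal J$ is coercive and has a global minimizer, also when $\eta=1$.

### 3.2 Sparsity of local minimizers

The next lemma follows from [1, Chapter 20]. We include a short proof.

**Lemma 3.2.** *Let $V$ be a Euclidean space and $Q:V\to\mathbb R^m$ a homogeneous quadratic map. Suppose that for every unit vector $\omega$ the form $\langle\omega,Q\rangle$ has at least $m$ positive eigenvalues. Then $Q(v)=0$ for some $v\ne0$.*

**Proof.** Let $P_\omega$ be the positive part of the symmetric operator representing $\langle\omega,Q\rangle$. It is Lipschitz in $\omega$, and its $m$th largest eigenvalue is bounded away from zero on the unit sphere.

Cover the sphere by $\mathcal O(a^{1-m})$ balls of radius $a$ with centers on it. If $\|u\|_2\le1$ and $P_\omega u=0$ for some unit $\omega$, then $\|P_{\omega'}u\|_2=\mathcal O(a)$ at one of the centers $\omega'$. For each center, these $u$ fill a volume $\mathcal O(a^m)$. Letting $a\to0$, we find a vector $u$ with $P_\omega u\ne0$ for all unit $\omega$.

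For $\|\omega\|\le1$ put $v(\omega)=P_\omega u+(1-\|\omega\|)u$. Then $\langle v(\omega),u\rangle>0$, so $v(\omega)\neq0$. On the unit sphere,
$$\langle\omega,Q(v(\omega))\rangle=\langle P_\omega^3u,u\rangle>0 .$$
By Brouwer's theorem, $Q\circ v$ has a zero in the ball. ∎

**Lemma 3.3. (Sparsity)** *Let $\eta\le1$ and $\nu\le n^{1/5}$. W.h.p., for all data and all $\alpha>0$, every local minimizer of $\mathcal J$ has fewer than $N=\lceil n^{3/4}\rceil$ nonzero entries.*

**Proof.** For a unit vector $\omega$ and a set $T$ of $N$ indices, let $H_{\omega,T}$ be the principal submatrix of $\sum_j\omega_jG_j$ on $T$. It is a standard symmetric Gaussian matrix. The Frobenius norm of its positive part is a $1$-Lipschitz function with second moment $N(N+1)/4$. So this norm is at least $N/4$, except with probability $e^{-cN^2}$.

Take a union bound over the at most $n^N$ sets $T$ and over a $1/n$-net of at most $(3n)^m$ vectors $\omega$. By (3.4), passing to a nearest net point changes $H_{\omega,T}$ by at most $3\sqrt m$ in Frobenius norm. Hence w.h.p. the norm of the positive part is at least $N/5$ for all $\omega$ and $T$.

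Put $\Lambda=3(\nu+1)\sqrt{m\log n}$. Every $H_{\omega,T}$ has at least $2m+2$ eigenvalues above $\Lambda$. Otherwise the bound $\|H_{\omega,T}\|_{\rm op}\le3\sqrt{mn}$ would give
$$N^2/25\le9(2m+2)mn+N\Lambda^2=o(N^2).$$

Now let the support of $x$ contain a set $T$ of $N$ indices. Define
$$V=\{v\in\mathbb R^T: B(x,v)=0,\ \langle\operatorname{sgn}x,v\rangle=\langle x,v\rangle=0\},$$
$$Q(v)=F(v)-\frac{(\nu+1)\|v\|_2^2}{\|x\|_1^2}F(x).$$
The codimension of $V$ in $\mathbb R^T$ is at most $m+2$. By (3.4),
$$\sqrt m\,\langle\omega,Q(v)\rangle\ge v^{\mathsf T}H_{\omega,T}v-\Lambda\|v\|_2^2 .$$
Thus Lemma 3.2 applies on $V$. After scaling, it gives $v\in V$ with $\|v\|_2^2=\|x\|_1^2/(\nu+1)$ and $F(v)=F(x)$.

For small $\phi$, the point $x_\phi=x\cos\phi+v\sin\phi$ satisfies $F(x_\phi)=F(x)$ and
$$\mathcal R_\eta(x_\phi)=\mathcal R_\eta(x)-\big(\mathcal R_\eta(x)+\eta\|v\|_2^2\big)\sin^2\phi .$$
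The bracket is positive. For $\eta\ge0$ this holds because $x$ has at least two nonzero entries. For $\eta<0$ it holds because $\nu\|v\|_2^2<\|x\|_1^2\le\mathcal R_\eta(x)$. Hence $x$ is not a local minimizer. ∎

### 3.3 The case of small $\alpha$

**Lemma 3.4.** *Assume one of the following:*

*(1) $0\le\mu\le1$ and $\alpha\mu\le(1-\zeta)\epsilon$;*

*(2) $1\le\mu\le n^{1/5}$ and $\alpha\sqrt\mu\le\epsilon/13$.*

*Then for every $s$-sparse unit vector $x^\dagger$, w.h.p. $\mathcal J$ has a nonzero local minimizer that vanishes on $S$.*

**Proof.** *Step 1.* Let $\tilde G_j$ be independent standard symmetric Gaussian matrices, independent of $y$, and let $\tilde F$ be the associated operator. Put
$$\tilde{\mathcal J}(x)=\|\tilde F(x)-y\|+\alpha\mathcal R_\eta(x).$$
We claim that w.h.p. $0$ does not minimize $\tilde{\mathcal J}$. The matrix $H=\sum_jy_j\tilde G_j/\|y\|$ is standard symmetric Gaussian. By differentiating $\tilde{\mathcal J}(\sqrt t\,u)$ at $t=0$, we see that it suffices to find $u$ with
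$$m^{-1/2}u^{\mathsf T}Hu>\alpha\mathcal R_\eta(u).\tag{3.5}$$

In case (1), a coordinate vector works, since $\max_iH_{ii}>(1-\zeta)\sqrt{2\log n}$ w.h.p.

In case (2), let $l=\lceil\mu\rceil\le2\mu$, and let $u_1$ be the indicator vector of $\{1,\dots,l\}$. The entries $(Hu_1)_i$ with $i>l$ are independent $N(0,l/2)$ variables. The expected number of them above $\sqrt{(l/2)\log n}$ is $n^{1/2-o(1)}$, so w.h.p. there are at least $l$. Let $u_2$ be the indicator vector of the first $l$ such indices, and put $u=u_1+u_2$.

The choice of $u_2$ does not involve the two diagonal blocks of $H$, so $u_1^{\mathsf T}Hu_1$ and $u_2^{\mathsf T}Hu_2$ are $N(0,l^2)$. The cross term is at least $l^{3/2}\sqrt{2\log n}$. Hence $u^{\mathsf T}Hu\ge l^{3/2}\sqrt{\log n}$ w.h.p. Since $\mathcal R_\eta(u)\le6l^2$, (3.5) follows.

*Step 2.* By Step 1 and Lemma 3.3, w.h.p. $\tilde{\mathcal J}$ has a nonzero global minimizer with fewer than $N$ nonzero entries. Its law is invariant under permutations of the coordinates. A uniform random permutation moves a given set of fewer than $N$ indices into $S^c$ with probability at least $1-sN/n\to1$. So w.h.p. $\tilde{\mathcal J}$ has a nonzero global minimizer $\hat x$ that vanishes on $S$.

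*Step 3.* We now construct $\tilde G_j$ from $G_j$. Keep the $S^c\times S^c$ block, multiply the two mixed blocks by $1+n^{-2}$, and replace the $S\times S$ block by an independent copy. These matrices are independent of $y$, which depends only on the original $S\times S$ blocks. At most $msn$ independent entries have been rescaled. Their joint law is therefore within $\mathcal O(ms/n)=o(1)$ of the standard one in total variation, and the conclusion of Step 2 remains valid.

Write $x=u+v$, with $u$ supported on $S$ and $v$ on $S^c$, and put $x'=u/(1+n^{-2})+v$. For fixed matrices,
$$F(x)=\tilde F(x')+\mathcal O(\|u\|_1^2).$$
The identity $\mathcal R_\eta(u+v)=\mathcal R_\eta(u)+\mathcal R_\eta(v)+2\|u\|_1\|v\|_1$ gives
$$\mathcal R_\eta(x)\ge\mathcal R_\eta(x')+n^{-2}\|u\|_1\|v\|_1 .$$
Near $\hat x$, the vector $u$ is small and $\|v\|_1$ is bounded below. There we obtain $\mathcal J(x)\ge\tilde{\mathcal J}(x')\ge\tilde{\mathcal J}(\hat x)=\mathcal J(\hat x)$. ∎

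### 3.4 The case of large $\alpha$

**Lemma 3.5.** *There is an absolute constant $C_1$ with the following property. Assume one of the conditions*

*(1) $\alpha(s-\eta)>1+\epsilon$;*

*(2) $0<\mu\le1$, $\alpha s\le2$, $\alpha\mu\ge\frac34\epsilon$ and*
$$\sqrt{\frac{\mu}{\alpha s}}+C_1\mu\sqrt{\frac{\log s}{\log n}}\le1-\zeta .\tag{3.6}$$
*Then there is an $s$-sparse unit vector $x^\dagger$ for which $\mathcal J$ has a false minimizer w.h.p.*

**Proof.** (1) Let $x^\dagger$ have $s$ entries equal to $s^{-1/2}$. By (3.4), $\mathcal J(\pm x^\dagger)=\alpha(s-\eta)>\mathcal J(0)$. So every global minimizer is false.

(2) We give $x^\dagger$ one weak entry. Let $S=\{1,\dots,s\}$ and
$$x_1^\dagger=b=\sqrt{(1+\zeta)\alpha\mu},\qquad x^\dagger_j=f=\sqrt{\frac{1-b^2}{s-1}}\quad(2\le j\le s).$$
The hypotheses imply $b\to0$ and $m\to\infty$. By Chebyshev's inequality, w.h.p. $\|y\|$ and $\|F(e_1)\|$ are $1+o(1)$, and
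$$\langle y,F(e_1)\rangle=b^2+o(\epsilon)=(1+\zeta+o(1))\alpha\mu .$$
Thus the convex function $t\mapsto\|tF(e_1)-y\|+\alpha\mu t$ has negative slope at $0$. It attains its minimum over $t\ge0$ at some $t_*>0$. From $\|t_*F(e_1)-y\|\le\|y\|$ we get $t_*=o(1)$. Let $\omega_t$ be the unit vector in the direction of $tF(e_1)-y$.

Apply (3.2) in $\mathbb R^S$ with $l=1$, once with $z=x^\dagger$ and once with $z=e_1$. Since $m^{-1/2}\le\alpha\mu/\sqrt{\log n}$, we obtain w.h.p., for $2\le j\le s$,
$$|\langle\omega_{t_*},B(e_1,e_j)\rangle|\le(1+o(1))\Big(bf+C_1\alpha\mu\sqrt{\tfrac{\log s}{\log n}}\Big)\le(1+o(1))\sqrt{1+\zeta}\,(1-\zeta)\alpha<\alpha .$$
For $j>s$, the vector $B(e_1,e_j)$ is independent of $\omega_{t_*}$, and the inner product is $N(0,1/(2m))$. W.h.p. all these inner products are at most $\epsilon/\sqrt2<\alpha$ in modulus.

By continuity, $\max_{j\geq2}|\langle\omega_t,B(e_1,e_j)\rangle|\le\alpha'$ for some $\alpha'<\alpha$ and all $t$ near $t_*$. For such $t$ and for $v$ with $v_1=0$,
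$$\mathcal J(\sqrt t\,e_1+v)\ge\mathcal J(\sqrt t\,e_1)+2\sqrt t\,(\alpha-\alpha')\|v\|_1-\|F(v)\| .$$
Hence $\sqrt{t_*}\,e_1$ is a false minimizer. ∎

### 3.5 The case of large negative $\eta$

**Lemma 3.6.** *Let $\mu\ge1$, $\mu\epsilon\ge4$ and $x^\dagger=e_1$. Then w.h.p. $\mathcal J$ has a false minimizer.*

**Proof.** We use the classical inradius estimate for a Gaussian polytope [12]. The vectors $\sqrt{2m}\,B(e_1,e_j)$, $j\ge2$, are independent standard Gaussian vectors. For a fixed unit vector $\omega$ and large $n$,
$$\mathbb P\Big(\max_{j\ge2}|\langle\omega,B(e_1,e_j)\rangle|<\epsilon/2\Big)\le\exp(-n^{2/5}).$$
A $1/n$-net and (3.4) show that w.h.p. this maximum is at least $\epsilon\|\omega\|/3$ for all $\omega\in\mathbb R^m$.

If $e_1$ were stationary, (2.1) would give $\langle\omega,y\rangle=-\alpha\mu$ and $|\langle\omega,B(e_1,e_j)\rangle|\le\alpha$ for $j\ge2$. Then $\|y\|\ge\mu\epsilon/3\ge1+\epsilon/12$, contrary to (3.4). So $\pm e_1$ are not stationary, and every global minimizer is false. ∎

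## 4 The number of measurements

### 4.1 The four-thirds law

**Theorem 4.1. (Order of the threshold)** *There are absolute constants $c,C>0$ such that the following holds, with $M$ as in (1.4).*

*(1) Let $\eta<1$ and $m\ge CM(\eta,s)\log n$. Choose*
$$\alpha=\frac{1-\eta}{2s}\quad\text{if }\eta\ge0,\qquad \alpha=\frac{c_0}{s-\eta}\quad\text{if }\eta<0.\tag{4.1}$$
*For each $s$-sparse unit vector $x^\dagger$, with probability at least $1-4/n$, Assumption 2.3 holds with $\beta=1/2$ and $\gamma=\gamma(1/2)$ for all data with $\delta\le c\alpha(1-\eta)$. On this event all nonzero stationary points satisfy (2.12), and $\mathcal J$ is benign for exact data.*

*(2) Assume (3.3), $\eta\le1$ and $m\le cM(\eta,s)\log n$. For every choice of $\alpha>0$ there is an $s$-sparse unit vector $x^\dagger$ for which $\mathcal J$ has a false minimizer w.h.p.*

**Proof.** (1) Assumption 2.3 (1) holds because $\kappa\le s$. Let $l=\lceil\mu\rceil$ and
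$$k=\Big\lceil\max\Big\{\frac1{\alpha\theta},\frac{(\sqrt s+\nu)^2}{\theta^2}\Big\}\Big\rceil\ge l .$$
For $\mu\le1$ we have $k\le Cs/\mu^2$ and $l/(\alpha\mu)^2=4s^2/\mu^4$. For $\mu>1$ we have $k\le C(s+\mu^2)$ and $l/(\alpha\mu)^2\le C(s^2/\mu+\mu)$. Since $s\le\max\{s^2/\mu,\mu\}$, in both cases
$$k+\frac{l}{(\alpha\mu)^2}\le CM(\eta,s).$$
Thus (3.1), applied with the index $k$, gives (2.3). By (3.2) with $z=x^\dagger$ and by (2.5), the left side of (2.4) is at most
$$\big(C\sqrt{D_l/m}+2\delta\big)[u]_l[v]_l\le\gamma\alpha\mu\,[u]_l[v]_l .$$
Now (2.2) gives (2.4). Also $\delta\le\gamma$, because $\alpha\mu\le1$. Theorem 2.8 applies.

(2) Take $\zeta=1/4$. Lemmas 3.4–3.6 hold along arbitrary subsequences. It therefore suffices to show, for large $n$, that $m>cM(\eta,s)\log n$ if none of their hypotheses is satisfied. By Lemma 3.4 (1), we then have $\mu>0$.

Let $\mu>1$. Lemma 3.6 leaves $\mu\epsilon<4$, and in particular $\mu\le n^{1/5}$. Lemma 3.4 (2) leaves $\epsilon<13\alpha\sqrt\mu$. Lemma 3.5 (1) leaves $\alpha s\le1+\epsilon<5$. Hence
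$$\frac{m}{2\log n}=\epsilon^{-2}\ge\max\Big\{\frac{\mu^2}{16},\frac{s^2}{65^2\mu}\Big\}\ge cM(\eta,s).$$

Let $0<\mu\le1$. Lemma 3.4 (1) leaves $\epsilon<\frac43\alpha\mu$. Lemma 3.5 (1) leaves $\alpha(s-1)\le1+\frac43\alpha$, so $\alpha s\le2$. Therefore (3.6) must fail. Since $\mu\le2\mu/(\alpha s)$, this forces $\mu/(\alpha s)\ge c$. We obtain $\epsilon\le C\mu^2/s$, and again $\epsilon^{-2}\ge cM(\eta,s)$. ∎

**Remark 4.2.** We have $M(\eta,s)\ge s^{4/3}$ for all $\eta\le1$, and $M(1-s^{2/3},s)\le3s^{4/3}$. So the least order attainable with one pair $(\alpha,\eta)$ for all $s$-sparse solutions is $s^{4/3}\log n$. At $\eta=1$, Lemma 3.4 gives false minimizers for every $\alpha$ and every $x^\dagger$ throughout the regime (3.3).

### 4.2 The case $0\le\eta<1$

**Theorem 4.3. (Sharp threshold)** *Fix $0\le\eta<1$ and $\zeta_0\in(0,1)$. Let $\delta=0$, $s\to\infty$ and $\log s=o(\log n)$, and put*
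$$m_*=\frac{2s^2\log n}{(1-\eta)^4}.$$

*(1) If $m\ge(1+\zeta_0)m_*$, fix $\beta$ with $(1+\zeta_0)^{-1/2}<\beta<1$ and let $\alpha=\beta(1-\eta)/s$. Then for every $s$-sparse unit vector $x^\dagger$, w.h.p. $\mathcal J$ is benign.*

*(2) If $m\le(1-\zeta_0)m_*$, then for every choice of $\alpha>0$ there is an $s$-sparse unit vector $x^\dagger$ for which $\mathcal J$ has a false minimizer w.h.p.*

**Proof.** (1) We have $\epsilon\le\vartheta\alpha\mu$, where $\vartheta=1/(\beta\sqrt{1+\zeta_0})<1$. Let $k=\lceil1/(\alpha\mu)\rceil$, so that $s/\mu^2\le k=\mathcal O(s)$. By a union bound, w.h.p. (3.1) holds for all $l\le2k$. In particular, parts (1) and (2) of Assumption 2.3 hold with $\gamma=o(1)$.

Fix a small $t_0\le t_0(\beta)$. By Lemmas 2.6 and 2.7, the only possible stationary points with $t\ge t_0$ are $\pm x^\dagger$. Suppose that $x\ne0$ is stationary with $t<t_0$. We first show that $z=x_{S^c}$ vanishes.

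Let $j\notin S$. Given $y$, the variable $\langle y,B(e_i,e_j)\rangle/\|y\|$ is centered Gaussian, with variance $1/m$ if $i=j$ and $1/(2m)$ otherwise. Use the bound $\mathbb P(|N(0,1)|>a)\le e^{-a^2/2}/a$ for the at most $n$ diagonal and $n^2$ off-diagonal pairs. It shows that w.h.p. all these variables are at most $\epsilon$ in modulus. Hence
$$\langle y,B(x,z)\rangle\le(1+o(1))\,\epsilon\|x\|_1\|z\|_1 .$$
Next let $l=\lceil\|x\|_1^2/t\rceil$. Then $[x]_l=\sqrt t$, and $l\le2k$ by Lemma 2.4. Thus (3.1) gives
$$\langle F(x),B(x,z)\rangle=t\|z\|_2^2+E(x,x,x,z)\ge-C\epsilon\sqrt l\,t^{3/2}\|z\|_1\ge-C\epsilon t\|x\|_1\|z\|_1 .$$
By (2.7), $\langle g,z\rangle\ge\mu\|x\|_1\|z\|_1$. Also $\lambda\ge(1-2t-o(1))\alpha$. If $z\ne0$, then (2.6) with $v=z$ yields
$$1-2t-o(1)\le\vartheta\,(1+Ct+o(1)).$$
This is false if $t_0$ is small in terms of $\vartheta$. So $x$ is supported on $S$.

Now apply (3.2) in $\mathbb R^S$ with $l=1$. W.h.p., for all $u,v$ supported on $S$,
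$$|E(x^\dagger,x^\dagger,u,v)|\le C\sqrt{\frac{\log s}{m}}\,\|u\|_1\|v\|_1=o(\alpha\mu)\|u\|_1\|v\|_1 .$$
So (2.4) holds with $\gamma=o(1)$ for the pairs $(x,x)$ and $(x,x^\dagger)$. This contradicts Lemma 2.5. The last part of the proof of Theorem 2.8 now shows that $\mathcal J$ is benign.

(2) The regime (3.3) holds. Fix a small $\zeta$, and suppose that no hypothesis of Lemmas 3.4 and 3.5 is satisfied. As in the proof of Theorem 4.1 (2), we get $\alpha\mu>(1-\zeta)\epsilon$ and $\alpha s\le2$, and (3.6) fails.

Since $\log s=o(\log n)$, this gives $\mu/(\alpha s)>(1-2\zeta)^2$ for large $n$. Hence $\epsilon<(1-2\zeta)^{-3}\mu^2/s$, that is, $m>(1-2\zeta)^6m_*$. For small $\zeta$ this contradicts the assumption on $m$. ∎

### 4.3 The case of a known norm ratio

The term $(1-\eta)^2$ in (1.4) is forced by solutions with one nonzero entry. The term $s^2/(1-\eta)$ appears because $\alpha$ must also suit solutions with $s$ equal entries. A rough knowledge of $\kappa$ removes this conflict.

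**Theorem 4.4. (Uniform recovery)** *Let $m\ge Cs\log(en/s)$. With probability at least $1-2/n$, the following holds for all $\kappa_0\in[1,s]$, all $s$-sparse unit vectors $x^\dagger$ with $\kappa_0\le\|x^\dagger\|_1^2\le4\kappa_0$, and all data with $\delta\le c$. If*
$$\eta=-\sqrt{\kappa_0s},\qquad \alpha=\frac{c_0}{3\sqrt{\kappa_0s}},$$
*then $0$ is not a local minimizer, and every stationary point $x\ne0$ satisfies $\min_\pm\|x\pm x^\dagger\|_2\le C\delta$.*

**Proof.** Assumption 2.3 (1)(b) holds. Let $k=\lceil3s/c_0\rceil$. Then
$$\alpha k\ge1,\qquad \sqrt s+\nu/\sqrt\kappa\le2\sqrt s\le\sqrt k,\qquad \mu\le k,\qquad \alpha\mu\ge c_0/3 .$$
Let $\gamma=\gamma(1/2)$. Since $D_k\le Cs\log(en/s)$, (3.1) gives (2.3) with the constant $\gamma c_0/9$. This event does not depend on $x^\dagger$, $\kappa_0$ or the data.

If $\delta\le\gamma c_0/9$, the left side of (2.4) is at most $(\gamma c_0/3)[u][v]\le\gamma\alpha\mu[u][v]$. So (2.4) follows from (2.2). Theorem 2.8 completes the proof, since $\alpha\sqrt{k\kappa}\ge\sqrt{c_0/3}$. ∎

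A trace weight of size $\sqrt s\,\|x^\dagger\|_1$ also appears in [15]. The saving in Theorem 4.4 comes from keeping the matrix of rank one.

## 5 Computational approach

### 5.1 A rescaled half variation algorithm

Let $\mathbb H_a$ be the proximal operator of $a\|\cdot\|_1^2$, called the half variation function in [14]. Its explicit form is given in [2, Lemma 6.70]. For $\tau>0$ put
$$\varphi(x)=\big(\|F(x)-y^\delta\|^2+\tau^2\big)^{1/2},\qquad \mathcal J_\tau=\varphi+\alpha\mathcal R_\eta .$$

**Algorithm 1.**

*Initialization.* Let $l=\min\{\lceil1-\eta\rceil,s\}$. Maximize $\langle y^\delta,F(u)\rangle$ over the $l$-sparse unit vectors $u$. Let $x^0$ minimize $\mathcal J_\tau$ on the line $\mathbb Ru$.

*General step.* With $\alpha_j=\alpha\varphi(x^j)$, set
$$x^{j+1}=\mathbb H_{\alpha_j/L}\Big(x^j+\frac{2\alpha_j\eta}{L}x^j-\frac1LF'(x^j)^*\big(F(x^j)-y^\delta\big)\Big).$$

### 5.2 Convergence analysis

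**Theorem 5.1.** *Let the hypotheses of Theorem 2.8 hold, and let $\delta+\tau\le\gamma$. If $\mathcal J_\tau(x^0)<\mathcal J_\tau(0)$ and $L$ is sufficiently large, then the iterates are bounded, and every limit point satisfies (2.12) with $\delta+\tau$ in place of $\delta$. For the choice (4.1), the initialization of Algorithm 1 gives such an $x^0$.*

**Proof.** The functional $\mathcal J_\tau$ has the form (1.2) for the map $(B,0)$ into $Y\times\mathbb R$ and the data $(y^\delta,\tau)$. Conditions (2.3) and (2.4) are unchanged, and the noise level is at most $\delta+\tau$. By Theorem 2.8, it suffices to show that the limit points are nonzero stationary points of $\mathcal J_\tau$.

The set $\{\mathcal J_\tau\le\mathcal J_\tau(x^0)\}$ lies in a ball of some radius $R$ about $0$. Suppose that $x^j$ belongs to this set. Then $\varphi(x^j)\le\mathcal J_\tau(x^0)$. The general step is a proximal gradient step for $\frac12\varphi^2+\alpha_j\mathcal R_\eta$, with smooth part $\frac12\varphi^2-\alpha_j\eta\|\cdot\|_2^2$.

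Choose $L$ so that, on the ball of radius $2R$, the gradient of the smooth part is $L$-Lipschitz and has norm at most $LR$. This can be done independently of $j$. Since $\mathbb H_a$ is nonexpansive and fixes $0$, we have $\|x^{j+1}\|_2\le2R$. The descent inequality [2, Lemma 10.4] shows that $\frac12\varphi^2+\alpha_j\mathcal R_\eta$ decreases by at least $\frac L2\|x^{j+1}-x^j\|_2^2$.

Divide by $\varphi(x^j)$ and use $b-a\le(b^2-a^2)/(2a)$ for $a>0$. This gives
$$\mathcal J_\tau(x^{j+1})\le\mathcal J_\tau(x^j)-\frac{L}{2\mathcal J_\tau(x^0)}\|x^{j+1}-x^j\|_2^2 .$$
So the iterates stay in the sublevel set, which excludes $0$, and $x^{j+1}-x^j\to0$. The iteration map is continuous. Every limit point is therefore a fixed point, and hence stationary.

For the last assertion, (4.1) gives $\alpha\mathcal R_\eta(v)\le\alpha(l-\eta)\le l/(2s)$ for every $l$-sparse unit vector $v$. Let $v$ be the normalized restriction of $x^\dagger$ to its $l$ largest entries in modulus. Then $\langle v,x^\dagger\rangle^2\ge l/s$, so (2.4) yields
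$$\langle y^\delta,F(u)\rangle\ge\langle y^\delta,F(v)\rangle\ge(1-\gamma)\,l/s .$$
Since $\varphi(0)\le1+2\gamma$, the slope of $t\mapsto\mathcal J_\tau(\sqrt t\,u)$ at $0$ is at most $\big(\frac12-\frac{1-\gamma}{1+2\gamma}\big)\frac ls<0$. ∎

**Remark 5.2.** For $0\le\eta<1$, the initialization compares $n$ numbers. For $1\le1-\eta\le s^{2/3}$, it solves at most $n^{\lceil1-\eta\rceil}$ small eigenvalue problems, and the number of measurements is of order $s^2\log n/(1-\eta)$. This has the same form as the trade-off between running time and sample size found for sparse principal component analysis in [9].

## 6 Conclusion

For Gaussian quadratic equations, we determined how many measurements make every nonzero stationary point of the $\ell_1^2-\eta\ell_2^2$ functional a solution. For $0\le\eta<1$ and $\log s=o(\log n)$ the threshold is $2s^2\log n/(1-\eta)^4$, so the concave term raises the amount of data required. At $\eta=1$, false minimizers persist throughout the regime (3.3). Negative values of $\eta$ lower the order to $s^{4/3}\log n$, which is the best the family can do without further information on the solution. With a rough estimate of the norm ratio, order $s\log(en/s)$ suffices.

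The analysis is restricted to $q=1$, and the lower bounds to $s,m\le n^{1/5}$. Whether the four-thirds law also holds for the rank-one measurements of phase retrieval remains open.
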